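# A short convergence proof for subgradient-oriented descent methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Noll's convergence theorem for subgradient-oriented descent in non-smooth non-convex optimization, including finiteness of the inner loop. The Kurdyka-Łojasiewicz inequality holds automatically at a non-critical point. Hence the argument which yields convergence to a single limit can also be used to exclude non-critical accumulation points, and no classification of subsequences is needed. The result is stronger than the original: if the standard model is strict, then every accumulation point is critical, without any safeguard on the stepsize.

**Key words:** Non-smooth optimization, descent method, strict standard model, memorized stepsize, Kurdyka-Łojasiewicz inequality.

## 1 Introduction

Convergence of a descent method is usually proved in two stages. One first shows that accumulation points are critical, and then uses the Kurdyka-Łojasiewicz (KL) inequality to show that there is only one of them. Noll [12] follows this plan for a non-smooth method which combines cutting planes, backtracking and a memorized stepsize. His main result, Theorem 2 of [12], provides one critical accumulation point when the standard model of the objective is strict. All accumulation points are critical if, in addition, the initial stepsizes are kept away from zero or the model is strong. Strictness together with the strong KL-inequality gives convergence to a single critical point. The proof has eleven parts and sorts subsequences by the behavior of aggregate subgradients and stepsizes. For one case it refers to [13].

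Here we reverse the two stages. A non-critical accumulation point satisfies the KL-inequality for a trivial reason, so the entire sequence converges to it. Near such a point, strictness prevents backtracking from producing small stepsizes. Each iteration then lowers the objective by a fixed amount, which is impossible. The same bound on the stepsize shows that the inner loop is finite.

The ingredients have precedents. Lemma 1 is the Łojasiewicz argument in the form given to it by Absil *et al.* [1], see also [5] and part 11) of Noll's proof. The KL-inequality at non-critical points is recorded by Attouch *et al.* [4]. Lemma 2 starts from the comparison of two test quotients used in [12]. For the inner loop we use the shortest-vector argument of Wolfe [15], see also [8, Ch. IX] and [11, Lemma 3.30]. That leaving a neighborhood of a non-critical point costs a fixed decrease of the objective is familiar from trust-region theory [7, Ch. 6]. Our contribution is to arrange these ideas so that two short lemmas, each used twice, carry the whole proof.

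Closest in spirit is the work of Mankau and Schuricht [11, Thm. 3.24]. They prove criticality of accumulation points for a different method, which gathers subgradients from a ball around the iterate, and they treat convergent and non-convergent sequences separately. Apkarian *et al.* [2, Thm. 1] obtain criticality of all accumulation points for a trust-region method with a strict model, by a case analysis of subsequences similar to that of [12]. Hosseini [9] develops subgradient-oriented descent on Riemannian manifolds. The linesearch analysis of Aragón-Artacho *et al.* [3] assumes an upper $C^2$ objective and initial stepsizes bounded away from zero. We need neither assumption.

Sections 2 and 3 present the two hypotheses on the objective. Section 4 deals with the inner loop and section 5 states the outer loop. The main theorem is proved in section 6, and section 7 draws some consequences. Only textbook facts of convex and non-smooth analysis are used without proof.

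## 2 Kurdyka-Łojasiewicz inequality

Throughout, $f:\mathbb R^n\to\mathbb R$ is locally Lipschitz and $B(x,r)$ is the closed euclidean ball. The Clarke subdifferential $\partial f$ has non-empty compact convex values, is locally bounded and has closed graph. The Clarke directional derivative satisfies $f^\circ(x,d)=\max\{g^\top d: g\in\partial f(x)\}$. For these facts see [6, Sect. 2.1]. We put

$$s(x)=\operatorname{dist}(0,\partial f(x))$$

and call $x$ critical if $s(x)=0$. If $\bar x$ is not critical, then local boundedness and closedness of the graph give $r,m,M>0$ such that

$$m\le\|g\|\le M\qquad\text{for all } x\in B(\bar x,r),\ g\in\partial f(x). \tag{1}$$

**Definition 1.** *The function $f$ satisfies the strong KL-inequality at $\bar x$ if there are $r,\eta>0$ and a concave $C^1$ function $\kappa:(0,\eta)\to[0,\infty)$ with $\kappa'>0$ such that*

$$\kappa'\big(f(x)-f(\bar x)\big)\,s(x)\ge1\qquad\text{whenever } x\in B(\bar x,r),\ 0<f(x)-f(\bar x)<\eta .$$

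After subtracting a constant from $\kappa$ we may assume $\kappa(0^+)=0$.

**Remark 1.** By (1), the strong KL-inequality holds at every non-critical point, with $\kappa(u)=u/m$.

**Lemma 1.** *Let $x^j$ be an infinite sequence with $f(x^j)$ strictly decreasing, and suppose that for some $\beta>0$ and all $j$*

$$f(x^j)-f(x^{j+1})\ge\beta\, s(x^j)\,\|x^{j+1}-x^j\|. \tag{2}$$

*If $f$ satisfies the strong KL-inequality at an accumulation point $x^*$, then $x^j\to x^*$ and $\sum_j\|x^{j+1}-x^j\|<\infty$.*

**Proof:** Take $r,\eta,\kappa$ from Definition 1 and assume $f(x^*)=0$. The values $f(x^j)$ decrease strictly to $0$, so after dropping finitely many terms they lie in $(0,\eta)$. The numbers $\kappa_j=\beta^{-1}\kappa(f(x^j))$ also decrease to $0$. If $x^j\in B(x^*,r)$, then concavity, (2) and the KL-inequality give

$$\kappa_j-\kappa_{j+1}\ \ge\ \beta^{-1}\kappa'(f(x^j))\big(f(x^j)-f(x^{j+1})\big)\ \ge\ \|x^{j+1}-x^j\|. \tag{3}$$

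Put

$$V_j=\min\{r,\|x^j-x^*\|\}+\kappa_j .$$

Then $V_{j+1}\le V_j$ for every $j$. For $x^j\in B(x^*,r)$ this follows from (3) and the triangle inequality. Otherwise the first term of $V_j$ equals $r$ and cannot grow, while the second decreases. A subsequence of $V_j$ tends to $0$, hence $V_j\to0$ and $x^j\to x^*$. Now (3) holds for all large $j$, and summing it gives finite length. □

## 3 The standard model

The standard model of $f$ is

$$\phi^\sharp(y,x)=f(x)+f^\circ(x,y-x).$$

The following notions are those of [12, 13].

**Definition 2.** *The standard model is strict at $\bar x$ if for every $\epsilon>0$ there is $\delta>0$ such that*

$$f(y)\le\phi^\sharp(y,x)+\epsilon\|y-x\|\qquad\text{for all }x,y\in B(\bar x,\delta). \tag{4}$$

*It is strong at $\bar x$ if $f(y)\le\phi^\sharp(y,x)+L\|y-x\|^2$ for some $L>0$ and all $x,y$ near $\bar x$. It is called strict, or strong, if it has that property at every point.*

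**Remark 2.** A strong model is strict, as one sees by taking $\delta\le\epsilon/(2L)$ small enough.

**Remark 3.** If $x$ is frozen at $\bar x$, then (4) holds for every locally Lipschitz $f$, with $\delta$ depending on $\epsilon$. Indeed, let $t_i\to0^+$ and let $d_i\to d$ be unit vectors. The Lipschitz property gives

$$\limsup_i\, t_i^{-1}\big(f(\bar x+t_id_i)-f(\bar x)\big)\le f^\circ(\bar x,d)=\lim_i f^\circ(\bar x,d_i),$$

and the claim follows from compactness of the unit sphere.

## 4 Descent step finding

Fix $0<\gamma<\widetilde\gamma<1$, $0<\theta<\Theta<1$ and $0<c<C<\infty$. We call a symmetric matrix $P$ *admissible* if its eigenvalues lie in $[c^2,C^2]$. This means that the norm $\|d\|_P=(d^\top Pd)^{1/2}$ satisfies $c\|\cdot\|\le\|\cdot\|_P\le C\|\cdot\|$. The inner loop of [12] reads as follows.

---

**Algorithm 1.** Inner loop.

**Input:** A non-critical point $x$, an admissible $P$, and $t_1>0$.

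1. **Initialize.** Choose a non-empty set $\mathcal G_1\subset\partial f(x)$, for instance a singleton, and let $k=1$.
2. **Tangent program.** Let $\phi_k^\sharp(y,x)=f(x)+\sup_{g\in\mathcal G_k}g^\top(y-x)$, and let $y^k$ minimize $\phi_k^\sharp(y,x)+\frac1{2t_k}\|y-x\|_P^2$ over $y\in\mathbb R^n$. Define
$$\Delta_k=f(x)-\phi_k^\sharp(y^k,x),\qquad \rho_k=\frac{f(x)-f(y^k)}{\Delta_k},\qquad \widetilde\rho_k=\frac{f(x)-\phi^\sharp(y^k,x)}{\Delta_k}.$$
3. **Acceptance test.** If $\rho_k\ge\gamma$, accept $y^k$ and stop.
4. **Cutting plane and aggregation.** Choose $g_k\in\partial f(x)$ with $g_k^\top(y^k-x)=f^\circ(x,y^k-x)$, and let $g_k^*=t_k^{-1}P(x-y^k)$. Let $\mathcal G_{k+1}$ be any subset of $\partial f(x)$ containing $g_k$ and $g_k^*$.
5. **Step management.** If $\widetilde\rho_k\ge\widetilde\gamma$, *backtrack* by choosing $t_{k+1}\in[\theta t_k,\Theta t_k]$. Otherwise let $t_{k+1}=t_k$. Increase $k$ and return to step 2.

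---

The vector $g_k^*$ is the aggregate subgradient in the sense of Kiwiel [10]. We first check that it belongs to $\partial f(x)$ and that $\Delta_k>0$, so that the algorithm is well defined.

Let $h_k(d)=\sup_{g\in\mathcal G_k}g^\top d$. Substituting $y=x+t_kd$ turns the objective in step 2 into $f(x)+t_k\big(h_k(d)+\frac12\|d\|_P^2\big)$. This has a unique minimizer $d_k$, and

$$y^k=x+t_kd_k,\qquad g_k^*=-Pd_k\in\partial h_k(d_k).$$

The subgradients of the support function $h_k$ at $d$ are the points $g$ of the closed convex hull of $\mathcal G_k$ with $g^\top d=h_k(d)$, see [14, Cor. 23.5.3]. Therefore

$$g_k^*\in\partial f(x),\qquad h_k(d_k)=-\|d_k\|_P^2,\qquad \Delta_k=t_k\|d_k\|_P^2. \tag{5}$$

In particular $0<s(x)\le\|Pd_k\|\le C\|d_k\|_P$. Since $t_k\|d_k\|_P\ge c\|y^k-x\|$, we obtain

$$\Delta_k\ge \frac cC\,s(x)\,\|y^k-x\|\qquad\text{and}\qquad \Delta_k\ge \frac{t_k\,s(x)^2}{C^2}>0. \tag{6}$$

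**Lemma 2.** *Let $\bar x$ be non-critical and let $\phi^\sharp$ be strict at $\bar x$. Then there are $\tau>0$ and a neighborhood $U$ of $\bar x$ such that every run of algorithm 1 at a point $x\in U$, with any admissible $P$, satisfies*

$$t_k\ge\min\{t_1,\tau\}\qquad\text{for all }k.$$

*Without strictness, the same holds with $U$ replaced by $\{\bar x\}$.*

**Proof:** Take $r,m,M$ from (1), put $\epsilon=(\widetilde\gamma-\gamma)\,cm/C$, and choose $\delta\le r$ as in (4). Let $x\in U=B(\bar x,\delta/2)$. Suppose the algorithm backtracks at trial $k$. Then $\rho_k<\gamma$ and $\widetilde\rho_k\ge\widetilde\gamma$, so by (6)

$$f(y^k)-\phi^\sharp(y^k,x)=(\widetilde\rho_k-\rho_k)\Delta_k>\epsilon\|y^k-x\|.$$

By (4) this forces $y^k\notin B(\bar x,\delta)$. Hence

$$\delta/2<\|y^k-x\|=t_k\|P^{-1}g_k^*\|\le t_kM/c^2,$$

and so $t_{k+1}\ge\theta t_k>\tau:=\theta c^2\delta/(2M)$. Thus whenever the stepsize changes, its new value exceeds $\tau$. For $x=\bar x$ the same argument applies with Remark 3 in place of strictness. □

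**Theorem 1.** *(Cf. [12, Thm. 1].) If $f$ is locally Lipschitz and $x$ is not critical, then algorithm 1 accepts a point after finitely many trials.*

**Proof:** Suppose it runs forever. Since $g_k^*,g_k\in\mathcal G_{k+1}$, (5) gives

$$-g^\top d_{k+1}\ge\|d_{k+1}\|_P^2\qquad\text{for }g=g_k^*\text{ and }g=g_k. \tag{7}$$

For $g=g_k^*=-Pd_k$ this is equivalent to

$$\|d_{k+1}-d_k\|_P^2\le\|d_k\|_P^2-\|d_{k+1}\|_P^2 .$$

So $\|d_k\|_P$ decreases to a limit, which is at least $s(x)/C>0$, and $d_{k+1}-d_k\to0$. The $g_k$ are bounded, so (7) with $g=g_k$ yields

$$\widetilde\rho_k=\frac{-g_k^\top d_k}{\|d_k\|_P^2}\ \ge\ \frac{\|d_{k+1}\|_P^2+g_k^\top(d_{k+1}-d_k)}{\|d_k\|_P^2}\ \longrightarrow\ 1 .$$

As $\widetilde\gamma<1$, the algorithm backtracks at all large $k$, and $t_k\to0$. This contradicts Lemma 2 with $\bar x=x$. □

## 5 Algorithm

The outer loop of [12] has the additional parameters $\Gamma\in(\gamma,1)$ and $0\le\underline t<\bar t\le\infty$. Choosing $\underline t>0$ activates a safeguard against small stepsizes, and $\bar t<\infty$ one against large stepsizes. For $\underline t=0$ and $\bar t=\infty$ the stepsize is fully memorized.

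---

**Algorithm 2.** Outer loop.

1. **Initialize.** Choose $x^1\in\mathbb R^n$ and $t_1^\sharp>0$, and let $j=1$.
2. **Stopping.** If $x^j$ is critical, stop.
3. **Inner loop.** Choose an admissible $P_j$ and run algorithm 1 with input $x^j$, $P_j$, $t_j^\sharp$. If trial $k$ is accepted, let $x^{j+1}=y^k$ and $\hat t_j=t_k$.
4. **Stepsize memory.** Let $t=\theta^{-1}\hat t_j$ if the accepted trial has $\rho_k\ge\Gamma$, and $t=\hat t_j$ otherwise.
5. **Safeguards.** Let $t_{j+1}^\sharp=\min\{\bar t,\max\{\underline t,t\}\}$. Increase $j$ and return to step 2.

---

By Theorem 1, step 3 always terminates. All we shall use of steps 4 and 5 is

$$t_{j+1}^\sharp\ge\min\{\hat t_j,\bar t\}. \tag{8}$$

If the algorithm stops, its last iterate is critical and there is nothing to prove. We therefore consider infinite runs only.

## 6 Convergence

Statements 1 to 4 below are those of [12, Thm. 2]. We derive them from the stronger local statements (a) and (b).

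**Theorem 2.** *Let $f$ be locally Lipschitz and let $x^j$ be generated by algorithm 2, with arbitrary $0\le\underline t<\bar t\le\infty$. For each accumulation point $x^*$ of the $x^j$:*

(a) *If $f$ satisfies the strong KL-inequality at $x^*$, then $x^j\to x^*$ and $\sum_j\|x^{j+1}-x^j\|<\infty$.*

(b) *If $\phi^\sharp$ is strict at $x^*$, then $x^*$ is critical.*

*In particular, if $\{x\in\mathbb R^n:f(x)\le f(x^1)\}$ is bounded, then:*

1. *If $\phi^\sharp$ is strict, the sequence has a critical accumulation point.*
2. *If $\phi^\sharp$ is strict and $\underline t>0$, all accumulation points are critical.*
3. *If $\phi^\sharp$ is strong, all accumulation points are critical, even for $\underline t=0$.*
4. *If $\phi^\sharp$ is strict and $f$ satisfies the strong KL-inequality at every point, the sequence converges to a critical point, even for $\underline t=0$.*

*The choice $\bar t=\infty$ is allowed throughout.*

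**Proof:** 1) An accepted trial satisfies $f(x^j)-f(x^{j+1})\ge\gamma\Delta_k>0$. By the first estimate in (6), condition (2) holds with $\beta=\gamma c/C$. Lemma 1 now gives (a).

2) Let $\phi^\sharp$ be strict at $x^*$, and suppose $x^*$ is not critical. By Remark 1 and (a), the entire sequence converges to $x^*$. So (1) and Lemma 2 provide $m,\tau>0$ and $j_0$ such that

$$s(x^j)\ge m\quad\text{and}\quad \hat t_j\ge\min\{t_j^\sharp,\tau\}\qquad\text{for all }j\ge j_0.$$

With (8) we get $\hat t_{j+1}\ge\min\{\hat t_j,\bar t,\tau\}$, and hence $\hat t_j\ge t_*:=\min\{\hat t_{j_0},\bar t,\tau\}>0$ for all $j\ge j_0$. The second estimate in (6) then gives

$$f(x^j)-f(x^{j+1})\ge\gamma\,t_*\,m^2/C^2\qquad\text{for all }j\ge j_0 .$$

This contradicts $f(x^j)\to f(x^*)$ and proves (b).

3) The iterates lie in $\{x:f(x)\le f(x^1)\}$, so they have an accumulation point when this set is bounded. Statements 1 and 2 follow from (b), statement 3 from (b) and Remark 2, and statement 4 from (a) and (b). □

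## 7 Consequences and comments

Statement (b) shows that the safeguard in statement 2 is superfluous, and that strictness suffices in statement 3. Corollaries 2 and 3 of [12] therefore merge into one.

**Corollary 1.** *Let $\phi^\sharp$ be strict and let $\{x:f(x)\le f(x^1)\}$ be bounded. Then the distance from $x^j$ to the set of critical points of $f$ tends to $0$, even if the stepsize is fully memorized.*

**Proof:** Otherwise some subsequence keeps a fixed positive distance from the critical set. It is bounded, so it has a non-critical accumulation point, contrary to (b). □

The proof also shows that without strictness the method can produce a non-critical accumulation point in only one way.

**Corollary 2.** *Let $f$ be locally Lipschitz. Either all accumulation points of $x^j$ are critical, or the sequence has finite length and converges to a non-critical point at which $\phi^\sharp$ is not strict.*

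**Proof:** If $x^*$ is a non-critical accumulation point, then (a) applies by Remark 1, and (b) excludes strictness at $x^*$. □

**Remark 4.** The obstacle in [12] is a subsequence along which the stepsize tends to zero although no backtracking takes place at those iterations (part 10 of the proof there). Such small stepsizes are inherited from iterations outside the subsequence, about which nothing is known. The safeguard $\underline t>0$ and the strong model serve to rule this out. In our order of argument the difficulty does not arise. When stepsizes are first considered, all but finitely many iterates are already known to lie in the neighborhood $U$ of Lemma 2.

**Remark 5.** Two further steps of [12] disappear. Lemma 1 uses the KL-inequality at one point only, so there is no need to make it uniform over the set of accumulation points. In Theorem 1 the direction $d_k$ depends on $\mathcal G_k$ and $P$ but not on $t_k$, so vanishing and eventually constant stepsizes need not be treated separately.

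## 8 Conclusion

Two lemmas suffice for the convergence theory of algorithm 2. The first says that an accumulation point with the strong KL-property attracts the entire sequence, and this covers every non-critical accumulation point. The second says that near a non-critical point with a strict standard model, backtracking cannot push the stepsize below a fixed threshold. Together they give all four statements of Noll's theorem, and they show that strictness alone makes every accumulation point critical.
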